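\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\graph}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Weak Private Information Retrieval on Dense Graphs:\\ The Critical Download Exponent is $1/\sqrt{3}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\allowdisplaybreaks

\begin{abstract}
In graph-based storage, $N$ non-colluding servers form the vertices of a simple graph, and every edge is a file held by its two endpoints. We study zero-error weak private information retrieval in this model under the maximal leakage metric, allowing responses of any length. On a dense graph, meaning one with $\Omega(N^2)$ edges, a fixed leakage below $\log_2(3/2)$ bits per server forces a download of order $N$ files, while order $\sqrt N$ suffices above that value. We ask what happens at the threshold itself, and prove that the optimal download there is $\Theta(N^{1/\sqrt3})$. We also determine the optimal download, within constant factors, uniformly over all leakages between $\log_2(3/2)$ and one bit. It passes through infinitely many power laws, indexed by the solutions of Pell's equation $x^2-3y^2=1$. The protocol is linear, has unit subpacketization and works on every graph. The converse covers nonlinear protocols and all file sizes. On balanced complete bipartite graphs we find the order of the download for every fixed pair of leakages on the two sides. In particular, keeping one side strictly private costs $\Omega(N^{2/3})$, whatever fixed leakage is granted to the other.
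\end{abstract}

\section{Introduction}
Private information retrieval (PIR) allows a client to read a file from a group of servers without telling any one of them which file it wants. The usual figure of merit is the \emph{rate}, whose reciprocal is the number of bits downloaded per bit of the file. When every server holds every file, the best rate was found by Sun and Jafar \cite{SJ}.

In graph-based PIR, introduced in \cite{RTY}, servers are vertices and each file is stored at the two ends of an edge. Strict privacy is expensive in this model \cite{SGT,Kong,Ge}. On the complete graph $K_N$, the optimal download lies between $(e-2-o(1))N$ and $(3/4+o(1))N$ files \cite{Ge}. On the star it has order $\sqrt N$ \cite{SGT}. Shanbhag and Krishnan \cite{SK} gave protocols with one-bit files that download $O(\sqrt N)$ files on the star and at most $N-1$ files on any graph.

Weak PIR (WPIR) trades a bounded leakage for a smaller download \cite{Lin}, and the bound may differ between servers \cite{Zhao}. Vidya, Anand and Krishnan \cite{VAK} introduced its graph-based version (G-WPIR). They biased the coins of the protocol in \cite{SK} and computed the resulting mutual information leakage and maximal leakage \cite{Issa}. Seshadri and Krishnan \cite{SeK} analyzed the same protocol under a pointwise bound on likelihood ratios, and proved a converse under that stronger constraint. A different relaxation is local PIR \cite{MNU}, in which a server must only be unable to distinguish among its own files. A download of $2\sqrt{N-1}$ is then possible on $K_N$, but nothing limits what a server learns about requests for other files.

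Our question comes from the way leakage is distributed in \cite{VAK}. On a complete bipartite graph, that protocol places all leakage on one side. On $K_N$, a cyclic shift spreads it evenly at no cost in rate. In both cases a server cannot distinguish between two files that it does not store. \emph{If leakage is as scarce as it can be while still permitting a sublinear download, how small can the download be, and do these choices matter?}

The relevant amount of leakage is easy to describe. Suppose the client picks a random endpoint of the desired edge and downloads everything stored there. The maximal leakage on $K_N$ is $\log(3/2)$, and all of it is spent on telling one server that it holds the file. No smaller constant permits a sublinear download. To download less, the client must ask this server for sums of files and ask other servers to cancel the unwanted terms. At leakage $\log(3/2)$, however, no budget appears to remain for those other servers. We show that they can be served from the same budget, through a recursion, and that this recursion is optimal within a constant factor. Our contributions are the following.
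\begin{itemize}[leftmargin=*]
\item Section~\ref{sec:model} gives the model and the main results. Theorem~\ref{thm:window} determines the order of the optimal download on every dense graph, for all leakages from $\log(3/2)$ to one bit. At $\log(3/2)$ it is $N^{1/\sqrt3}=N^{0.577\ldots}$.
\item Sections~\ref{sec:scheme} and~\ref{sec:ach} construct and analyze a protocol for arbitrary graphs. It has several levels, and the queries used for cancellation at one level imitate the queries sent to the holder of the file at the next.
\item Section~\ref{sec:converse} proves the matching converse for dense graphs. It also shows that, at any fixed leakage, protocols with one XOR per server, such as those of \cite{VAK}, download $\Omega(N)$ files on these graphs.
\item Section~\ref{sec:special} treats complete and balanced complete bipartite graphs. At the threshold, the exponent $1/\sqrt3$ holds for every fixed split of the leakage in which both sides have a positive share. It rises to $2/3$ if one side is strictly private, or if no server may distinguish between files that it does not store.
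\end{itemize}

Some ingredients are known. Requesting the sums over the classes of a random partition is the idea of the star protocol in \cite{SK} and of the partition-and-code scheme in \cite{Kadhe}. Cancelling a file by requesting it at both endpoints goes back to \cite{RTY}. Our converse builds on the method of \cite{SGT}, in which files are revealed and the chain rule is applied to the remaining ones. To our knowledge, the recursion, its converse and the exponents that they produce are new. Section~\ref{sec:conclusion} lists some open problems.

\textit{Notation}: We write $[n]=\{1,\dots,n\}$, $\log$ for the binary logarithm, $\oplus$ for XOR and $\one\{\cdot\}$ for an indicator. For measures on a finite set, $\nu\le\nu'$ is meant pointwise, and $|\nu|$ is the total mass of $\nu$.

\section{System Model and Main Results}
\label{sec:model}
\subsection{System Model}
\subsubsection{Storage Model}
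Let $\graph=(\V,\E)$ be a simple graph with $N$ vertices and $K\ge1$ edges. The files $W_e$, $e\in\E$, are independent and uniform on $\{0,1\}^L$. Server $w$ holds the files on the set $\E_w$ of its edges, and $d_w=|\E_w|$. We call $\graph$ \emph{$c$-dense} if $K\ge cN^2$.

\subsubsection{PIR Protocol}
The desired index $\theta$ is uniform on $\E$. The client sends each server $w$ a random query $Q_w$ from a finite set, with $(\theta,Q_\V)$ independent of the files. On query $q$, server $w$ returns a deterministic function $A_w(q)$ of its files. We write $A_w=A_w(Q_w)$. The null query $\varnothing$ has an empty response. The client knows $\theta$ and must decode without error:
\[
H(W_\theta\mid\theta,Q_\V,A_\V)=0 .
\]
The normalized \emph{download}, or reciprocal rate, is
\[
D=\frac1L\sum_{w\in\V}H(A_w\mid Q_w).
\]
As in \cite{SK,SeK}, the response functions are arbitrary. The model of \cite{VAK} is the case in which $L=1$ and every response is a single XOR.

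\subsection{Strict and Weak Privacy}
\begin{definition}[Maximal Leakage \cite{Issa}]
The maximal leakage at server $w$ is $\log\lambda_w$, where
\[
\lambda_w=\sum_q M_w(q),\quad M_w(q)=\max_{e\in\E}P(Q_w=q\mid\theta=e).
\]
Server $w$ is \emph{strictly private} if $\lambda_w=1$, that is, if $Q_w$ is independent of $\theta$.
\end{definition}
We write $D^*(\graph,\varepsilon)$ for the infimum of $D$ over all $L$ and all protocols with $\log\lambda_w\le\varepsilon$ for every $w$.

\begin{definition}[Oblivious Protocols]
Server $w$ is \emph{oblivious} if the law of $Q_w$ given $\theta=e$ is the same for all $e\notin\E_w$. A protocol is oblivious if all its servers are.
\end{definition}
This condition is complementary to the local privacy of \cite{MNU}. The protocols of \cite{VAK} satisfy it.

\subsection{Main Results}
\subsubsection{Preliminaries}
Define integers $x_j,y_j$ for $j\ge0$ by
\[
x_j+y_j\sqrt3=(2+\sqrt3)^j .
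\]
These are the solutions $(1,0),(2,1),(7,4),(26,15),\dots$ of $x^2-3y^2=1$. Put $X_J=\sum_{j=1}^Jx_j$ and $Y_J=\sum_{j=1}^Jy_j$. Let $\Phi(N,0)=N^{1/\sqrt3}$, and for $0<\eta\le1$ let
\begin{equation}
\Phi(N,\eta)=\inf_{J\ge1}\;N^{Y_J/X_J}\,\eta^{-1/(2X_J)}.
\label{eq:Phi}
\end{equation}
Table~\ref{tab:window} lists the first pieces of this function. Since $X_J\ge2$,
\begin{equation}
\Phi(N,\eta/B)\le B^{1/4}\,\Phi(N,\eta)\qquad(B\ge1).
\label{eq:scale}
\end{equation}

\begin{table}[t]
\centering
\caption{The function $\Phi(N,\eta)$}
\label{tab:window}
\begin{tabular}{@{}cll@{}}
\toprule
$J$ & Range of $\eta$ & $\Phi(N,\eta)$\\
\midrule
$1$ & $[N^{-2/7},\,1]$ & $N^{1/2}\eta^{-1/4}$\\
$2$ & $[N^{-5/13},\,N^{-2/7}]$ & $N^{5/9}\eta^{-1/18}$\\
$3$ & $[N^{-40/97},\,N^{-5/13}]$ & $N^{4/7}\eta^{-1/70}$\\
$\vdots$ & $\qquad\vdots$ & $\quad\vdots$\\
$\infty$ & $[0,\,N^{1/\sqrt3-1}]$ & $N^{1/\sqrt3}$\\
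\bottomrule
\end{tabular}
\end{table}

The protocol and the converse use the same sequences of response lengths $h_j$ and weights $p_j$.

\begin{lemma}
\label{lem:scales}
Let $\eta\in[0,1]$ and $\Phi=\Phi(N,\eta)$. For $j\ge0$ put
\[
h_j=\Phi^{x_j}N^{-y_j},\qquad p_j=\prod_{i=1}^jh_i^{-2},
\]
so that $h_0=\Phi$ and $p_0=1$. The following hold for all $j\ge0$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $N^{1/2}\le\Phi\le N^{1/\sqrt3}$, and hence $h_1\ge1$.
\item $Np_jh_{j+1}/h_j=\Phi$.
\item $h_{j+1}\le h_j^{k}$ for each $k\in\{1/3,1,2\}$.
\item $p_j\ge\eta$, $\;p_j\ge\Phi/N$ and $p_jh_j\ge\Phi/N$.
\item Either $p_i=\eta$ for some $i\ge1$, or $h_i\ge1$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j\ge1$ we have $x_j^2=3y_j^2+1\le4y_j^2$, so $Y_J/X_J\ge1/2$. The terms of \eqref{eq:Phi} tend to $N^{1/\sqrt3}$. This gives (a).

Both $x_j$ and $y_j$ obey $z_{j+1}=4z_j-z_{j-1}$, so $h_{j+1}h_{j-1}=h_j^4$. Hence $p_jh_{j+1}/h_j$ does not depend on $j$. At $j=0$ it equals $\Phi/N$, which gives (b).

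Write $\Phi=\zeta N^{1/\sqrt3}$ with $\zeta\le1$, and let $r=2-\sqrt3$. Then
\begin{equation}
h_j=\zeta^{x_j}N^{r^j/\sqrt3}.
\label{eq:hj}
\end{equation}
Part (c) follows from $x_{j+1}\ge2x_j$ and $r<1/3$. Together with (b), it gives the last two bounds in (d).

For $j\ge1$, the definition of $\Phi$ gives $p_j=N^{2Y_j}\Phi^{-2X_j}\ge\eta$, with equality if the infimum in \eqref{eq:Phi} is attained at $j$. If it is not attained, or if $\eta=0$, then $\zeta=1$, and \eqref{eq:hj} shows that all $h_i\ge1$. This proves (d) and (e).
\end{proof}

\begin{remark}
Every term of \eqref{eq:Phi} is the smallest on some range of $\eta$. Indeed, a number $d$ is at most the $j$-th term exactly when $\prod_{i=1}^j(N^{y_i}/d^{x_i})^2\ge\eta$. The ratios $y_i/x_i$ increase strictly, so this product is smallest at $j=J$ whenever $N^{y_J/x_J}\le d\le N^{y_{J+1}/x_{J+1}}$. This gives the finite rows of Table~\ref{tab:window}. The last row follows from $p_j\ge\Phi/N$ at $\eta=0$.
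\end{remark}

\subsubsection{Leakage-Download Tradeoffs}
\begin{theorem}[Critical Exponent and Critical Window]
\label{thm:window}
There is an absolute constant $C$, and for each $c>0$ there is $c'>0$, such that every $c$-dense graph satisfies
\[
c'\,\Phi(N,\eta)\le D^*\bigl(\graph,\log(\tfrac32+\eta)\bigr)\le C\,\Phi(N,\eta)
\]
for all $\eta\in[0,1/2]$. In particular, for fixed $c$,
\[
D^*\bigl(\graph,\log\tfrac32\bigr)=\Theta\bigl(N^{1/\sqrt3}\bigr).
\]
\end{theorem}

We derive this from two results that allow unequal leakages. A \emph{fractional vertex cover} is a map $\tau:\V\to[0,1]$ with $\tau_u+\tau_v\ge1$ for every edge $\{u,v\}$.

\begin{theorem}[Achievability on Arbitrary Graphs]
\label{thm:ach}
Let $\tau$ be a fractional vertex cover of $\graph$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Suppose that $\tau_w\ge\tau_*>0$ for all $w$, and let $\eta\in[0,1]$. There is a linear protocol with $L=1$, $\lambda_w\le1+\tau_w+\eta$ for all $w$, and $D\le C(\tau_*)\,\Phi(N,\eta)$.
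\item There is an oblivious linear protocol with $L=1$, $\lambda_w\le1+\tau_w$ for all $w$, and $D\le16N^{2/3}$. Here $\tau$ may vanish at some servers.
\end{enumerate}
\end{theorem}

\begin{theorem}[Converse on Dense Graphs]
\label{thm:conv}
Consider any protocol, with any $L$, on a $c$-dense graph.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Suppose that $\lambda_u+\lambda_v\le3+\eta$ for every edge $\{u,v\}$. If $\eta\in[0,1]$, then $D=\Omega(\Phi(N,\eta))$. If $\eta<0$, then $D=\Omega(|\eta|N)$. The constants depend only on $c$.
\item Suppose that $\lambda_w\le\Lambda$ for all $w$. Then, with constants depending only on $c$ and $\Lambda$:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $D=\Omega(N^{1/2})$;
\item $D=\Omega(N^{2/3})$ if the protocol is oblivious, or if every edge has a strictly private endpoint;
\item $D=\Omega(N)$ if each response $A_w(q)$ takes at most $2^L$ values.
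\end{enumerate}
\end{enumerate}
\end{theorem}

The upper bound in Theorem~\ref{thm:window} is Theorem~\ref{thm:ach}(i) with $\tau\equiv1/2$. The lower bound is Theorem~\ref{thm:conv}(i) with $2\eta$ in place of $\eta$, combined with \eqref{eq:scale}.

\section{A Multilevel Weak PIR Scheme for General Graphs}
\label{sec:scheme}
Let $L=1$ and fix a fractional vertex cover $\tau$. We write $W_{wz}$ for the file on $\{w,z\}$, and set $W_{wz}=0$ when this pair is not an edge. Given $\theta=\{u,v\}$, the client selects $u$ as the \emph{hub} with probability $\tau_u/(\tau_u+\tau_v)\le\tau_u$, and selects $v$ otherwise.

The \emph{trivial protocol} downloads all the files of the hub and nothing else. It is oblivious, and has $\lambda_w\le1+\tau_w$ and $D<N$. We use it only for degenerate parameters.

\subsection{Parameters and Query Types}
The scheme has the following parameters:
\begin{itemize}[leftmargin=*]
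\item a number of levels $J\ge1$ and a probability vector $(\omega_0,\dots,\omega_{J-1})$;
\item integers $b_0\ge\dots\ge b_J\ge1$ with $b_{J-1}\ge2$;
\item densities $t_0,\dots,t_{J-1}\in(0,1/2]$ with $b_{j+1}t_j\le1$;
\item a switch $\xi\in\{0,1\}$.
\end{itemize}
We put $t_{-1}=0$ and
\begin{equation}
\rho_{j+1}=\frac{2\omega_j}{b_jb_{j+1}t_j}\qquad(0\le j<J).
\label{eq:rho}
\end{equation}

A \emph{$b$-labeling} at server $w$ is a map $f:\V\setminus\{w\}\to\{0,1,\dots,b\}$. The response to it consists of the $b$ bits
\[
\bigoplus_{z:\,f(z)=i}W_{wz},\qquad i\in[b].
\]
Let $\gamma_w(b,t)$ be the law under which the labels are independent, each label in $[b]$ has probability $t$, and label $0$ has probability $1-bt$. We use two families of query laws:
\begin{align*}
\alpha_w^j&=\gamma_w(b_j,1/b_j)\otimes\gamma_w(b_j,t_{j-1}),&&0\le j\le J,\\
\beta_w^j&=\gamma_w(1,1/b_j),&&0\le j<J.
\end{align*}
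A query from $\alpha_w^j$ is a pair $(f,g)$ of labelings, and the server answers both, using $2b_j$ bits. A query from $\beta_w^j$ costs one bit. We also define the measure
\begin{equation}
\nu_w=\sum_{j<J}4\omega_jt_j\beta_w^j+\xi\rho_J\alpha_w^J .
\label{eq:nu}
\end{equation}
Its mass $m$ is the same for all $w$. For now, assume that $m\le1$.

\subsection{Query Generation}
\noindent\textbf{Step 1 -- Roles.}
The client selects the hub, which we call $u$, and independently a level $j$ with probability $\omega_j$. It places each vertex outside $\theta$ independently in a set $S$ with probability $1/b_j$, in a disjoint set $T$ with probability $t_j$, and otherwise in neither. The servers outside $\{u\}\cup S\cup T$ are \emph{idle}. They include the other endpoint $v$.

\smallskip
\noindent\textbf{Step 2 -- Query for the hub.}
Server $u$ receives a sample $(f,g)$ of $\alpha_u^j$, conditioned on $f^{-1}(f(v))=S\cup\{v\}$.

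\smallskip
\noindent\textbf{Step 3 -- Queries for $S$.}
For each $w\in S$, the client draws $i_w$ uniformly from $[b_{j+1}]$. Server $w$ receives a sample $(f,g)$ of $\alpha_w^{j+1}$, conditioned on $g^{-1}(i_w)=T\cup\{u\}$.

\smallskip
\noindent\textbf{Step 4 -- Queries for $T$.}
Each server in $T$ receives the $1$-labeling that is the indicator of $S$.

\smallskip
\noindent\textbf{Step 5 -- Padding.}
Call a query \emph{padded} if it comes from Step~4, or if $\xi=1$ and it comes from Step~3 at level $J-1$. For $w\ne u$, let $\nu'_w(q)$ be the probability, given only $\theta$ and $u$, that $w$ receives the padded query $q$. Lemma~\ref{lem:dom} below shows that $\nu'_w\le\nu_w$. If $w$ is idle, then with probability
\[
\min\Bigl\{1,\ \frac{|\nu_w-\nu_w'|}{P(w\text{ is idle}\mid\theta,u)}\Bigr\}
\]
it receives a dummy query drawn from the normalization of $\nu_w-\nu'_w$. Otherwise it receives $\varnothing$.

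\begin{remark}
The client uses only $f$ at the hub and only $g$ at a member of $S$. It sends both labelings so that a member of $S$ at level $j$ sees the same kind of query as a hub at level $j+1$. Maximal leakage charges each query only for the file that makes it most likely. If level $j+1$ is used often enough, the queries to $S$ at level $j$ therefore add no leakage, although they carry information about $u$. Deeper levels cost more to run, but they are needed less often.
\end{remark}

\begin{proposition}[Correctness]
The client recovers $W_\theta$.
\end{proposition}
\begin{proof}
The response of the hub contains the bit $W_{uv}\oplus\bigoplus_{w\in S}W_{uw}$. The response of $w\in S$ contains $W_{uw}\oplus\bigoplus_{z\in T}W_{wz}$. Each $z\in T$ returns $\bigoplus_{w\in S}W_{wz}$. The XOR of all these bits is $W_{uv}$.
\end{proof}

\section{Completing the Proof of Theorem~\ref{thm:ach}}
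\label{sec:ach}
We first bound the leakage and the download for general parameters, and then choose the parameters.

\subsection{Maximal Leakage and Download}
\begin{lemma}
\label{lem:dom}
Condition on $\theta=\{u,v\}$, on the hub $u$ and on the level $j$. Then $Q_u$ has law $\alpha_u^j$, and for every $w\notin\theta$,
\begin{align}
P(w\in S,\ Q_w=q)&\le\frac{2}{b_jb_{j+1}t_j}\,\alpha_w^{j+1}(q),\label{eq:domS}\\
P(w\in T,\ Q_w=q)&\le4t_j\,\beta_w^j(q).\label{eq:domT}
\end{align}
\end{lemma}
\begin{proof}
Write $s=1/b_j$ and $t=t_j$; both are at most $1/2$. Under $\alpha_u^j$, each vertex outside $\theta$ shares the $f$-label of $v$ independently with probability $s$. This is also the law of $S$, so averaging Step~2 over $S$ gives $\alpha_u^j$.

A query $q=(f,g)$ from Step~3 determines $i_w=g(u)$ and $T=g^{-1}(i_w)\setminus\{u\}$. Let $k=|T|$. Given $w\in S$, this value of $T$ has probability $t^k(1-t)^{N-3-k}$. The event on which Step~3 conditions has probability $t^{k+1}(1-t)^{N-2-k}$ under $\alpha_w^{j+1}$. So the left side of \eqref{eq:domS} is either zero or
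\[
\frac{s}{b_{j+1}}\cdot\frac{\alpha_w^{j+1}(q)}{t(1-t)},
\]
which proves \eqref{eq:domS}.

Finally, let $q$ be the indicator of a set of size $k$. The left side of \eqref{eq:domT} is either zero or $t\,s^k(1-s)^{N-3-k}=t(1-s)^{-2}\beta_w^j(q)$.
\end{proof}

\begin{proposition}
\label{prop:general}
Suppose that
\begin{equation}
\rho_j\le\tau_w\omega_j\quad\text{for all }w\in\V\text{ and }1\le j<J.
\label{eq:absorb}
\end{equation}
Then there is a linear protocol with $L=1$ such that
\begin{align}
\lambda_w&\le1+\tau_w+(1-\xi)\rho_J,\label{eq:leak}\\
D&\le2b_0+N\sum_{j<J}\omega_j\Bigl(\frac{2b_{j+1}}{b_j}+4t_j\Bigr)+2\xi Nb_J\rho_J .\label{eq:down}
\end{align}
If $J=1$ and $\xi=1$, the protocol is oblivious.
\end{proposition}
\begin{proof}
If $m>1$, the right side of \eqref{eq:down} exceeds $N$, and the trivial protocol suffices. Otherwise we use the scheme above. Define the probability laws
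\[
\bar\nu_w=\nu_w+(1-m)\delta_\varnothing,\qquad\alpha_w=\sum_{j<J}\omega_j\alpha_w^j ,
\]
where $\delta_\varnothing$ is the point mass at the null query.

Condition on $\theta$ and on a hub $u\ne w$. The padded and dummy queries at $w$ together contribute at most $\nu_w$ to the law of $Q_w$. Since $w$ is idle with probability at most $1-|\nu'_w|$, the null query has probability at most $1-m$. The remaining queries come from Step~3 and are bounded by \eqref{eq:domS}. For $w\notin\theta$, the law of $Q_w$ given $\theta$ is thus at most
\begin{equation}
\bar\nu_w+\sum_{j=1}^{J-1}\rho_j\alpha_w^j+(1-\xi)\rho_J\alpha_w^J.
\label{eq:bystander}
\end{equation}
If $w\in\theta$, then $w$ is the hub with probability at most $\tau_w$, and is idle otherwise. In this case the law of $Q_w$ is at most $\bar\nu_w+\tau_w\alpha_w$. By \eqref{eq:absorb}, the two cases give
\[
M_w\le\bar\nu_w+\tau_w\alpha_w+(1-\xi)\rho_J\alpha_w^J .
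\]
Taking masses proves \eqref{eq:leak}. If $J=\xi=1$, the bound \eqref{eq:bystander} is the probability law $\bar\nu_w$. It then holds with equality, so the protocol is oblivious.

For the download, the hub returns at most $2b_0$ bits. At level $j$, the set $S$ has expected size at most $N/b_j$, and each of its members returns $2b_{j+1}$ bits. By \eqref{eq:nu}, the padded and dummy queries cost at most $\sum_{j<J}4\omega_jt_j+2\xi b_J\rho_J$ expected bits per server. Adding these proves \eqref{eq:down}.
\end{proof}

\subsection{Choice of Parameters}
\begin{proof}[Proof of Theorem~\ref{thm:ach}(ii)]
Take $J=1$, $\xi=1$, $b_0=\lceil N^{2/3}\rceil$, $b_1=1$ and $t_0=N^{-1/3}/2$. Condition \eqref{eq:absorb} is empty, and $\rho_1\le4N^{-1/3}$. Proposition~\ref{prop:general} gives an oblivious protocol with $\lambda_w\le1+\tau_w$ and
\[
D\le4N^{2/3}+2N^{1/3}+2N^{2/3}+8N^{2/3}\le16N^{2/3}.\qedhere
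\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ach}(i)]
Let $\mu=2/\sqrt{\tau_*}\ge2$ and $B=(4\mu)^3$. Let $\Phi,h_j,p_j$ be given by Lemma~\ref{lem:scales} with $\eta/B$ in place of $\eta$. By \eqref{eq:scale}, it is enough to obtain $D=O(\Phi)$ with a constant depending on $\tau_*$. If $\Phi<B$, then $N\le\Phi^2<B\Phi$ and the trivial protocol suffices. So assume that $h_0=\Phi\ge B$.

Let $J\ge1$ be the least index such that $h_J<B$ or $h_{J+1}<1$. It exists by Lemma~\ref{lem:scales}(c). By minimality and Lemma~\ref{lem:scales}(a), we have $h_j\ge B$ for $j<J$, and $h_J\ge1$. Set
\[
b_j=\lceil\mu h_j\rceil\ \ (j\le J),\qquad t_j=b_{j+1}/b_j\ \ (j<J).
\]
The $b_j$ are non-increasing, and $2\le\mu h_j\le b_j\le2\mu h_j$. For $j<J$,
\[
b_{j+1}^2\le4\mu^2h_j^{2/3}\le\mu h_j\le b_j .
\]
Hence $b_{j+1}t_j\le1$ and $t_j\le1/2$, as required.

Define $\omega_0,\dots,\omega_J$ by
\[
\omega_j=\frac{2\omega_{j-1}}{\tau_*b_j^2}\ \ (1\le j\le J),\qquad\sum_{j<J}\omega_j=1 .
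\]
By \eqref{eq:rho}, $\rho_j=\tau_*\omega_j$ for $1\le j\le J$, so \eqref{eq:absorb} holds. Also $\omega_j\le\omega_{j-1}/(2h_j^2)$. This gives $\omega_j\le2^{-j}p_j$, and in particular $\rho_J\le p_J$. By Lemma~\ref{lem:scales}(b), the first two terms of \eqref{eq:down} total at most
\[
4\mu\Phi+12\sum_{j<J}2^{-j}\,\frac{Np_jh_{j+1}}{h_j}\le(4\mu+24)\Phi .
\]
It remains to choose $\xi$, which we do according to Lemma~\ref{lem:scales}(e).

\emph{Case A: $p_i=\eta/B$ for some $i\ge1$.} Take $\xi=0$. We claim that $p_J\le Bp_i$. If $i\le J$, then $p_J\le p_i$ because $h_1,\dots,h_J\ge1$. If $i>J$, then $p_J/p_i=\prod_{j=J+1}^ih_j^2$. When $h_{J+1}<1$, this product is at most $1$. When $h_J<B$, we have $h_{J+k}\le B^{3^{-k}}$, so the product is at most $B$. This proves the claim. Thus $\rho_J\le\eta$, and \eqref{eq:leak} gives the required leakage.

\emph{Case B: $h_i\ge1$ for all $i$.} Take $\xi=1$, so that $\lambda_w\le1+\tau_w$. The definition of $J$ now forces $h_J<B$. Hence $b_J\le2\mu B$ and $Np_J=\Phi h_J/h_{J+1}\le B\Phi$. The last term of \eqref{eq:down} is therefore at most $4\mu B^2\Phi$.
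\end{proof}

\section{The Converse: Proof of Theorem~\ref{thm:conv}}
\label{sec:converse}
The main step shows that a cheap protocol must contain the levels of Section~\ref{sec:scheme}. If the endpoints of $\theta$ often give short responses, then other servers must give still shorter responses to informative queries. The leakage bound permits this only if the endpoints sometimes give such shorter responses too.

\subsection{Reduction to a Bipartite Graph}
Let $a=c/4$. Some bipartition $(\V_1,\V_2)$ of $\V$ cuts at least half of the edges. If every edge has a strictly private endpoint, we may also require that all of $\V_1$ be strictly private. To see this, put each strictly private vertex in $\V_1$ independently with probability $1/2$, and all remaining vertices in $\V_2$; every edge is then cut with probability $1/2$.

Keep the cut edges, and repeatedly delete vertices of degree below $aN$. At least $aN^2$ edges survive. Restricting $\theta$ to them multiplies the download by at most $1/a$. Since conditioning does not increase entropy, we can fix the values of all other files without increasing the download further. All the hypotheses on leakage, obliviousness and response size are preserved.

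From now on, we may therefore assume that $\graph$ is bipartite with sides $\V_1,\V_2$, has at most $N$ vertices, and satisfies
\begin{equation}
aN^2\le K\le N^2,\qquad aN\le d_w\le N.
\label{eq:reg}
\end{equation}
Let $P_w$ be the law of $Q_w$. Put $\ell_w(q)=H(A_w(q))/L$ and $Z=\sum_w\ell_w(Q_w)$, so that $\Ex Z=D$. For $h>0$ define
\begin{align*}
\pi(h)&=P\bigl(\ell_w(Q_w)<h\text{ for both }w\in\theta\bigr),\\
U(h)&=\frac1N\sum_w\ \sum_{q:\,\ell_w(q)<h}M_w(q)\,\ell_w(q).
\end{align*}
Markov's inequality for $Z$ gives
\begin{equation}
\pi(h)\ge1/2\quad\text{for }h\ge2D.
\label{eq:markov}
\end{equation}

\subsection{The Leakage Budget}
\begin{lemma}
\label{lem:budget}
Let $\eta$ be real, and suppose that $\lambda_u+\lambda_v\le3+\eta$ on every edge. Then for all $h>0$,
\[
a\,U(h)\le\frac DN+\frac{K}{N^2}\,h\bigl(\eta+\pi(h)\bigr).
\]
\end{lemma}
\begin{proof}
Call a pair $(w,q)$ \emph{short} if $\ell_w(q)<h$, and \emph{long} otherwise. Let $\Delta_w=M_w-P_w\ge0$. The hypothesis gives
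\[
\sum_{w,q}d_w\Delta_w(q)=\sum_{\{u,v\}\in\E}(\lambda_u+\lambda_v-2)\le K(1+\eta).
\]
The long pairs satisfy
\begin{align*}
\sum_{\rm long}d_wM_w(q)&\ge\sum_{e\in\E}\sum_{w\in e}P\bigl(\ell_w(Q_w)\ge h\mid\theta=e\bigr)\\
&\ge K\bigl(1-\pi(h)\bigr).
\end{align*}
Subtracting, we get
\[
\sum_{\rm short}d_w\Delta_w(q)\le K\bigl(\eta+\pi(h)\bigr)+\sum_{\rm long}d_wP_w(q).
\]
On short pairs $M_w\ell_w\le P_w\ell_w+h\Delta_w$, and on long pairs $hP_w\le P_w\ell_w$. Hence
\begin{align*}
&\sum_{\rm short}d_wM_w(q)\ell_w(q)\\
&\qquad\le\sum_{w,q}d_wP_w(q)\ell_w(q)+hK\bigl(\eta+\pi(h)\bigr).
\end{align*}
By \eqref{eq:reg}, the left side is at least $aN^2U(h)$, and the sum on the right is at most $ND$.
\end{proof}

\subsection{A Two-Hop Information Inequality}
For $e\in\E_w$ and $t\in[0,1]$, let $F$ contain each edge of $\E_w\setminus\{e\}$ independently with probability $t$. Define
\[
\chi_w^t(q,e)=\frac1L\,\Ex_F\,I\bigl(W_e;A_w(q)\mid W_{\E_w\setminus(F\cup\{e\})}\bigr).
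\]
This measures what the response says about $W_e$ when about a fraction $t$ of the other files at $w$ is unknown.

\begin{lemma}
\label{lem:chi}
We have $0\le\chi_w^t(q,e)\le\min\{1,\ell_w(q)\}$ and
\[
t\sum_{e\in\E_w}\chi_w^t(q,e)\le\ell_w(q).
\]
\end{lemma}
\begin{proof}
The first claim is immediate. Because the files are independent, every $F\subseteq\E_w$ satisfies
\begin{align*}
H(A_w(q))&\ge I\bigl(W_F;A_w(q)\mid W_{\E_w\setminus F}\bigr)\\
&\ge\sum_{e\in F}I\bigl(W_e;A_w(q)\mid W_{\E_w\setminus F}\bigr).
\end{align*}
Now average over a random $F$ that contains each edge of $\E_w$ independently with probability $t$.
\end{proof}

Let $\Gamma(\theta)$ be the set of vertices outside $\theta$ that are adjacent to an endpoint of $\theta$. As the graph is bipartite, each $w\in\Gamma(\theta)$ is joined to $\theta$ by exactly one edge, which we call $\theta_w$.

\begin{lemma}
\label{lem:twohop}
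Let $t\in[0,1]$ and $s_1,s_2\in[0,1-t]$, and write $s(w)=s_i$ for $w\in\V_i$. With $\theta=\{u,v\}$, almost surely
\begin{align}
1\le{}&\chi_u^{s(v)}(Q_u,\theta)+\chi_v^{s(u)}(Q_v,\theta)\notag\\
&+\sum_{w\in\Gamma(\theta)}s(w)\,\chi_w^t(Q_w,\theta_w)+tZ .
\label{eq:twohop}
\end{align}
\end{lemma}
\begin{proof}
Fix a value of $(\theta,Q_\V)$ of positive probability. The files remain independent and uniform, and the responses determine $W_\theta$.

Independently mark each $w\notin\theta$ red with probability $s(w)$, blue with probability $t$, and leave it unmarked otherwise. Let $S$ be the set of red vertices in $\Gamma(\theta)$, and $T$ the set of blue vertices. Call the following edges \emph{hidden}: the edge $\theta$, the edges $\theta_w$ for $w\in S$, and the edges between $S$ and $T$. Let $W^\circ$ be the collection of all other files.

Fix the marks. The responses outside $\theta\cup S\cup T$ are functions of $W^\circ$. Therefore
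\begin{align}
L\le{}&I(W_\theta;A_u,A_v\mid W^\circ)\notag\\
&+I(W_\theta;A_S\mid A_u,A_v,W^\circ)+\sum_{z\in T}H(A_z).
\label{eq:three}
\end{align}
The responses $A_u$ and $A_v$ are independent given $(W_\theta,W^\circ)$. So the first term of \eqref{eq:three} is at most
\[
I(W_\theta;A_u\mid W^\circ)+I(W_\theta;A_v\mid W^\circ).
\]
Let $W'=(W_{\theta_w})_{w\in S}$. Both $A_u$ and $A_v$ are functions of $(W_\theta,W',W^\circ)$. So the second term of \eqref{eq:three} is at most
\[
I(W_\theta,W';A_S\mid W^\circ)=\sum_{w\in S}I(W_{\theta_w};A_w\mid W^\circ).
\]
The equality holds because the sets of hidden edges at different vertices of $S$ are disjoint and do not contain $\theta$.

Now average over the marks. The edges at $u$ other than $\theta$ are hidden independently with probability $s(v)$, and symmetrically at $v$. Given $w\in S$, the edges at $w$ other than $\theta_w$ are hidden independently with probability $t$. In each single-server term, conditioning on files that the server does not hold has no effect. Finally, each vertex is blue with probability at most $t$. Dividing by $L$ gives \eqref{eq:twohop}.
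\end{proof}

Taking $s_1=s_2=t=0$ shows that $\ell_u(Q_u)+\ell_v(Q_v)\ge1$. Consequently,
\begin{equation}
D\ge1,\qquad\pi(1/2)=0 .
\label{eq:basic}
\end{equation}

\begin{lemma}
\label{lem:avg}
For all $h,h',s,t>0$ with $s+t\le1$,
\begin{equation}
\pi(h)\le\frac{U(h)}{aNs}+s\Bigl(\frac{U(h')}{at}+\frac{D}{h'}\Bigr)+tD .
\label{eq:avg}
\end{equation}
\end{lemma}
\begin{proof}
Use \eqref{eq:twohop} with $s_1=s_2=s$. Multiply it by the indicator of the event defining $\pi(h)$, and take expectations. The last term contributes at most $tD$. By Lemma~\ref{lem:chi} and \eqref{eq:reg}, the two endpoint terms contribute at most
\begin{equation}
\frac1K\sum_w\sum_{q:\,\ell_w(q)<h}\!\!M_w(q)\sum_{e\in\E_w}\chi_w^s(q,e)\le\frac{U(h)}{aNs}.
\label{eq:endpoints}
\end{equation}
In the sum over $\Gamma(\theta)$, a server with $\ell_w(Q_w)\ge h'$ has $\chi_w^t\le1\le\ell_w(Q_w)/h'$. Such servers contribute at most $sD/h'$. For given $w$ and $e\in\E_w$, at most $N$ values of $\theta$ have $\theta_w=e$. So the other servers contribute at most
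\[
\frac{sN}K\sum_w\sum_{q:\,\ell_w(q)<h'}\!\!M_w(q)\sum_{e\in\E_w}\chi_w^t(q,e)\le\frac{sU(h')}{at}.\qedhere
\]
\end{proof}

\subsection{Iterating over the Scales}
\begin{proof}[Proof of Theorem~\ref{thm:conv}(i)]
If $\eta<0$, apply Lemma~\ref{lem:budget} with $h=1/2$. Since $U\ge0$ and $\pi(1/2)=0$, we get $D\ge a|\eta|N/2$.

Now let $\eta\in[0,1]$, and take $\Phi,h_j,p_j$ from Lemma~\ref{lem:scales}. Suppose, for a contradiction, that
\begin{equation}
D\le a^4\Phi/2000 .
\label{eq:assume}
\end{equation}
Write $\pi_j=\pi(h_j)$. By Lemma~\ref{lem:scales}(d), we have $D/N\le p_jh_j$ and $\eta\le p_j$. Lemma~\ref{lem:budget} therefore gives
\begin{equation}
a\,U(h_j)\le h_j(2p_j+\pi_j)\qquad(j\ge0).
\label{eq:Uj}
\end{equation}
We prove by induction that
\begin{equation}
\pi_j\ge2^{j-1}p_j\qquad(j\ge0).
\label{eq:claim}
\end{equation}
This is the desired contradiction, since $\pi_j\le1$ and $p_j\ge\Phi/N$ for all $j$.

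The case $j=0$ is \eqref{eq:markov}. Assume \eqref{eq:claim} for some $j$. Then $p_j\le2\pi_j$, and \eqref{eq:Uj} gives $U(h_j)\le5h_j\pi_j/a$. Apply Lemma~\ref{lem:avg} with
\[
h=h_j,\quad h'=h_{j+1},\quad s=\frac{20h_j}{a^2N},\quad t=\frac{\pi_j}{4D}.
\]
To check that $s+t\le1$, note that $D\ge1$ gives $t\le1/4$ and $\Phi\ge2000/a^4$. Since $h_j\le\Phi$ and $N\ge\Phi^{3/2}$, we also have $s\le20/(a^2\sqrt\Phi)<1/2$.

The first and last terms of \eqref{eq:avg} are each at most $\pi_j/4$. Hence
\begin{equation}
\frac{\pi_j}{2}\le\frac{sD}{h_{j+1}}\Bigl(\frac{4h_{j+1}U(h_{j+1})}{a\pi_j}+1\Bigr).
\label{eq:step}
\end{equation}
By Lemma~\ref{lem:scales}(b) and \eqref{eq:assume},
\[
\frac{sD}{h_{j+1}}=\frac{20p_jD}{a^2\Phi}\le\frac{a^2p_j}{100}\le\frac{a^2\pi_j}{50}.
\]
Substitute this bound and \eqref{eq:Uj} into \eqref{eq:step}. As $a\le1$, we obtain
\[
25\le\frac{4h_{j+1}^2(2p_{j+1}+\pi_{j+1})}{\pi_j}+1 .
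\]
Since $p_{j+1}=p_j/h_{j+1}^2$, it follows that
\[
2p_{j+1}+\pi_{j+1}\ge\frac{6\pi_j}{h_{j+1}^2}\ge3\cdot2^jp_{j+1}.
\]
Thus $\pi_{j+1}\ge2^jp_{j+1}$, which completes the induction.
\end{proof}

\subsection{Bounded Leakage}
\begin{proof}[Proof of Theorem~\ref{thm:conv}(ii)]
The hypothesis gives $U(h)\le\Lambda h$. Apply Lemma~\ref{lem:avg} with $h'=1$, $t=1/(8D)$ and $s=a/(72\Lambda D)$ to get
\[
\pi(h)\le\frac{72\Lambda^2hD}{a^2N}+\frac14 .
\]
With $h=2D$, this and \eqref{eq:markov} give $D\ge a\sqrt N/(24\Lambda)$, which is (a). Under the hypothesis of (c) we have $\pi(2)=1$, so $D\ge a^2N/(192\Lambda^2)$.

For (b) we may assume $N\ge2/a$, since $D\ge1$. Then $P(w\notin\theta)\ge1/2$ for each $w$. An oblivious server therefore has $P(Q_w=q\mid\theta=e)\le2P_w(q)$ for all $e\notin\E_w$. Counting as in Lemma~\ref{lem:avg}, we get
\begin{equation}
\Ex\sum_{\substack{w\in\Gamma(\theta)\\ w\text{ oblivious}}}\chi_w^t(Q_w,\theta_w)\le\frac{2ND}{Kt}\le\frac{2D}{aNt}.
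\label{eq:obl}
\end{equation}
If the protocol is oblivious, use \eqref{eq:twohop} with $s_1=s_2=s$. If $\V_1$ is strictly private, use it with $s_1=s$ and $s_2=0$. In the latter case the sum over $\Gamma(\theta)$ involves only servers of $\V_1$, which are oblivious. The term of the endpoint $u\in\V_1$ is then at most $\ell_u(Q_u)$, and by strict privacy its expectation is at most
\[
\sum_{w\in\V_1}\frac{d_w}K\,\Ex\,\ell_w(Q_w)\le\frac D{aN}.
\]
In both cases, average as in Lemma~\ref{lem:avg} with $h=2D$. From \eqref{eq:markov}, \eqref{eq:endpoints} and \eqref{eq:obl},
\[
\frac12\le\frac D{aN}+\frac{2\Lambda D}{aNs}+\frac{2sD}{aNt}+tD
\]
whenever $s,t>0$ and $s+t\le1$. Choose $t=1/(8D)$ and $s=16\Lambda D/(aN)$. If $s>1/2$, then $D>aN/(32\Lambda)$ and we are done. Otherwise $D/(aN)\le1/32$, and the inequality yields
\[
\frac7{32}\le\frac{256\Lambda D^3}{a^2N^2}.\qedhere
\]
\end{proof}

\section{Special Graphs}
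\label{sec:special}
We now apply the results to complete and complete bipartite graphs, the two families examined in \cite{VAK}. In this section the leakages are fixed and the number of servers grows. The implied constants may depend on the leakages.

\subsection{Complete Graphs}
\begin{corollary}[Tradeoff for $K_N$]
\label{cor:KN}
For fixed $\varepsilon\ge0$,
\[
D^*(K_N,\varepsilon)=
\begin{cases}
\Theta(N),&\varepsilon<\log(3/2),\\
\Theta(N^{1/\sqrt3}),&\varepsilon=\log(3/2),\\
\Theta(N^{1/2}),&\varepsilon>\log(3/2).
\end{cases}
\]
Among oblivious protocols, the optimal download is $\Theta(N^{2/3})$ for every fixed $\varepsilon\ge\log(3/2)$. The same statements hold for all $c$-dense graphs with $c$ fixed.
\end{corollary}
\begin{proof}
The lower bounds come from Theorem~\ref{thm:conv}. In the first case, the upper bound is the strictly private protocol of \cite[Theorem~2]{SK}, which has $D\le N-1$ on every graph. The other upper bounds follow from Theorem~\ref{thm:ach} with $\tau\equiv1/2$, using $\Phi(N,\eta)\le N^{1/2}\eta^{-1/4}$ when $\eta>0$.
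\end{proof}

\begin{remark}
By Theorem~\ref{thm:conv}(ii)(c), both the biased protocol and the cyclic-shift protocol of \cite{VAK} download $\Theta(N)$ files on $K_N$ at any fixed maximal leakage. At the threshold, allowing longer responses lowers the exponent from $1$ to $2/3$. To lower it further, some server must receive information that distinguishes between files it does not store. This can be done without raising the maximal leakage above $\log(3/2)$.
\end{remark}

\subsection{Complete Bipartite Graphs}
Let $D_n^*(\varepsilon_1,\varepsilon_2)$ be the optimal download on $K_{n,n}$ when each server on side $i$ has maximal leakage at most $\varepsilon_i$.

\begin{theorem}[Phase Diagram for $K_{n,n}$]
\label{thm:bip}
Fix $\varepsilon_1,\varepsilon_2\ge0$ and let $\sigma=2^{\varepsilon_1}+2^{\varepsilon_2}$. Then
\[
D_n^*(\varepsilon_1,\varepsilon_2)=
\begin{cases}
\Theta(n),&\sigma<3,\\
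\Theta(n^{2/3}),&\sigma\ge3,\ \varepsilon_1\varepsilon_2=0,\\
\Theta(n^{1/\sqrt3}),&\sigma=3,\ \varepsilon_1\varepsilon_2>0,\\
\Theta(n^{1/2}),&\sigma>3,\ \varepsilon_1\varepsilon_2>0 .
\end{cases}
\]
\end{theorem}
\begin{proof}
The graph is $\frac14$-dense with $N=2n$. The first and third lower bounds are Theorem~\ref{thm:conv}(i) with $\eta=\sigma-3$. The second and fourth are parts (ii)(b) and (ii)(a) of that theorem.

The first upper bound is again \cite[Theorem~2]{SK}. For $\sigma\ge3$, give side $i$ the weight $\tau_i=(2^{\varepsilon_i}-1)/(\sigma-2)$. Then $\tau_1+\tau_2=1$ and $1+\tau_i\le2^{\varepsilon_i}$. Theorem~\ref{thm:ach}(ii) gives the second upper bound. If $\varepsilon_1\varepsilon_2>0$, both weights are positive, and Theorem~\ref{thm:ach}(i) with $\eta=0$ gives the third. If also $\sigma>3$, then $1+\tau_i<2^{\varepsilon_i}$ on both sides. The same theorem then applies with a fixed $\eta>0$ and gives the fourth.
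\end{proof}

\begin{remark}
The bipartite protocol of \cite{VAK} works on the axis $\varepsilon_1=0$. On this axis, one bit of leakage on the other side gives exponent $2/3$, and no larger constant improves it. If $\varepsilon_2\ge1$, any fixed $\varepsilon_1>0$ lowers the exponent to $1/2$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}
We determined the order of the optimal G-WPIR download on dense graphs at maximal leakage $\log(3/2)$ and throughout the range from there to one bit. The critical exponent $1/\sqrt3$ comes from the recursion $h_{j+1}h_{j-1}=h_j^4$, which governs both the protocol and the converse. Our constants are large and were not optimized, and the leading constants remain open. Other natural problems are to find the critical behavior on sparse graphs, on very unbalanced bipartite graphs, and when each file is stored on more than two servers.

\end{document}
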